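\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{parskip}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage[hidelinks,bookmarks=false]{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\LSA}{\textsc{LSA-MinExcess}}
\newcommand{\SNZC}{\textsc{Shortest Non-Zero Cycle}}

\begin{document}
\title{Nucleolus Computation by a Single Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Ebert and Ellerbrock proved that the nucleolus can be found in polynomial
time for arboricity games, for network strength games, and for $b$-matching
games with $b\leq 2$ in which constantly many vertices have $b=2$. They also
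proved it for all $b$-matching games with $b\leq 2$, assuming a
polynomial-time algorithm for \SNZC{}. We derive all four statements from the
classical MPS scheme and one short lemma: If a set function satisfies an
exchange inequality, then a best set outside a given subspace is at most one
exchange away from any global minimizer. In the three unconditional cases,
separation thus amounts to running a matching algorithm or the greedy
algorithm and trying all small changes of the result. For $b\leq 2$ with $t$
vertices of capacity two, the running time is $2^t$ times a polynomial.
\end{abstract}

\section{Introduction}

A \emph{cooperative game} $(P,v)$ has a finite set $P\neq\emptyset$ of
\emph{players} and assigns a value $v(S)$ to each \emph{coalition}
$S\subseteq P$, where $v(\emptyset)=0$. Under an allocation $y\in\bR^P$, the
coalition $S$ receives $y(S)\coloneqq\sum_{p\in S}y_p$ and has \emph{excess}
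$y(S)-v(S)$. Let $\theta(y)$ list the excesses of all coalitions from smallest
to largest. Among the allocations with $y(P)=v(P)$, exactly one makes
$\theta(y)$ lexicographically largest. As in \cite{ebert}, we call it the
\emph{nucleolus}; the concept is due to Schmeidler \cite{schmeidler}. In a
\emph{cost game} $(P,c)$ the excess is $c(S)-y(S)$, so its nucleolus is the
negative of the nucleolus of $(P,-c)$.

Throughout, input numbers are rational and encoded in binary. Graphs are
undirected and loopless, and may have parallel edges. Sets are identified with
their incidence vectors, and $\sd$ denotes symmetric difference.

\subsection{Our Results}

We give a simpler proof of the following theorem. The games and the cycle
problem are defined in Section~\ref{sec:games}.

\begin{theorem}[Ebert and Ellerbrock \cite{ebert}]\label{thm:main}
Each of the following classes admits a polynomial-time algorithm for the
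nucleolus:
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item $b$-matching games with $b\leq2$ and a constant number of vertices with
$b=2$,
\item all $b$-matching games with $b\leq 2$, provided that \SNZC{} has a
polynomial-time algorithm,
\item arboricity games,
\item network strength games.
\end{enumerate}
\end{theorem}

By the classical MPS scheme, the task is to find a coalition of minimum excess
outside a given linear subspace. In \cite{ebert}, this is first rewritten as a
problem with a non-zero constraint. For (i), that problem is reduced to a
non-zero matching problem, and further to a non-zero cycle problem, which is
solved by guessing edges and computing minimum-cost $T$-joins. For (iii) and
(iv), the non-zero basis algorithm of H\"orsch et al.\ \cite{hoersch} is run
on all truncations of suitable matroids.

We replace both routes by Lemma~\ref{lem:exchange}, whose proof takes a few
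lines. It allows us to \emph{ignore the subspace, optimize, and then add or
remove a few players}. For (iii) and (iv), at most two players change. For
(i), at most two players with $b\leq1$ change. No constrained matching, cycle
or matroid problem has to be solved by a separate algorithm, and the subspace
is used only to test candidates for membership. If $t$ vertices have $b=2$, we
obtain a running time of $2^t$ times a polynomial, so (i) remains true when
$t$ is logarithmic in the input size.

Part (ii) uses the same lemma and the same auxiliary graph as (i). This graph
is a smaller version of the one in \cite{ebert} and needs no large constant in
its weights. The last step of (ii), from matchings to cycles, is taken from
\cite{ebert} and proved again here.

The only substantial results that we use without proof are the ellipsoid
method, Edmonds' weighted matching algorithm, and matroid union.

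\subsection{Related Work}

K\"onemann, Pashkovich and Toth \cite{kpt} computed the nucleolus of matching
games ($b\equiv1$) in polynomial time, while the problem is NP-hard for
$b\leq3$ \cite{ktz}. Network strength and arboricity games with non-empty core
were solved by Ba\"iou and Barahona \cite{baiou} and by Xiao and Fang
\cite{xiao}. After \cite{ebert}, Liu et al.\ \cite{packing,covering} gave
combinatorial algorithms for the matroid versions of these two games,
including instances with empty core. They determine the least core from an
optimum fractional packing or covering and then analyze the second linear
program of the MPS scheme. This takes considerably more work than
Section~\ref{sec:matroid}, but it describes the nucleolus explicitly, which we
do not.

The idea of a single exchange has two close precedents. H\"orsch et al.\
\cite{hoersch} obtain an optimum non-zero basis of a matroid from an optimum
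basis by one swap. Ebert and Ellerbrock, with techniques that also appear in
\cite{elmaalouly}, obtain an optimum non-zero matching from an optimum
matching along one alternating cycle. They also observe that a path in their
auxiliary graph uses the labeled edges of at most two players with $b=1$, and
we reuse this observation. The inequality in Definition~\ref{def:exchange} is
modeled on the exchange axiom for valuated matroids of Dress and Wenzel
\cite{dress}. Our contribution is to apply one such argument directly to the
coalitions of all these games.

\section{Nucleolus Computation by Exchanges}

The separation problem of the MPS scheme is the following \emph{linear
subspace avoidance} problem, named as in \cite{ebert}.

\begin{problem}[\LSA]
The input is a game $(P,v)$, a vector $y\in\bQ^P$, and a basis of a linear
subspace $L\subsetneq\bR^P$. The task is to minimize $y(S)-v(S)$ over the
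coalitions $S\notin L$.
\end{problem}

\subsection{MPS Scheme}

The next statement is a standard consequence of the scheme of Maschler, Peleg
and Shapley \cite{mps}, see also \cite{kt}. It is the starting point of
\cite{ebert} as well, and we prove it only for completeness. We use the
ellipsoid method in the following form \cite[Sections 6.4 and 6.5]{gls}: If a
linear program has a finite optimum, and its constraints have polynomial
encoding length and are given by a separation oracle, then its value and an
optimum dual solution of polynomial support can be found in oracle-polynomial
time.

\begin{proposition}\label{prop:mps}
If $v$ is rational and can be evaluated in polynomial time, then computing the
nucleolus of $(P,v)$ reduces in polynomial time to \LSA{} for $(P,v)$.
\end{proposition}

\begin{proof}
Let $y^*$ be the nucleolus. We maintain a family $\cS$ of coalitions $S$ for
which $y^*(S)$ is known, starting with $\cS=\{P\}$. While
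$L\coloneqq\mathrm{span}(\cS)\neq\bR^P$, consider
\[
\max\big\{\,\xi \ :\ y(S)=y^*(S)\ \text{ for } S\in\cS,\quad
y(S)-v(S)\geq\xi\ \text{ for } S\notin L\,\big\}\enspace.
\]
Let $\xi^*$ be the smallest excess of a coalition outside $L$ under $y^*$.
The equations fix the excess of every coalition in $L$, so a feasible
$(y,\xi)$ with $\xi>\xi^*$ would make $\theta(y)$ lexicographically larger
than $\theta(y^*)$. Hence $(y^*,\xi^*)$ is optimal. Separating by \LSA{}, we
compute $\xi^*$ and an optimum dual solution. The multipliers of the
inequalities sum to $1$, so some $S\notin L$ has a positive multiplier.
Complementary slackness gives $y^*(S)=v(S)+\xi^*$, and we add $S$ to $\cS$.
After $|P|-1$ rounds, the known values determine $y^*$.

It remains to bound the encoding length of the numbers $y^*(S)$. Consider the
system formed by $y(P)=v(P)$ and all equations $y(S)-v(S)=y(T)-v(T)$ that hold
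at $y^*$. If it had a line of solutions through $y^*$, the order of the
excesses would be constant on this line near $y^*$. Then $\theta$ would be
affine and non-constant there, and would increase lexicographically in one
direction. So $y^*$ is the only solution, and it has polynomial encoding
length by Cramer's rule.
\qed
\end{proof}

\subsection{Leaving a Subspace in One Exchange}

\begin{definition}\label{def:exchange}
Let $U$ be a finite set and $f\colon2^U\to\bR\cup\{\infty\}$. We call
$\cD\subseteq2^U$ an \emph{exchange family} for $f$ if, for any two distinct
sets $X,Y$ of finite value, there is $D\in\cD$ with
$\emptyset\neq D\subseteq X\sd Y$ and
\begin{equation}\label{eq:exchange}
f(X\sd D)+f(Y\sd D)\ \leq\ f(X)+f(Y)\enspace.
\end{equation}
\end{definition}

Since $D\subseteq X\sd Y$, each element of $D$ just moves from one of the two
sets to the other. So the incidence vectors satisfy
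\begin{equation}\label{eq:sum}
(X\sd D)+(Y\sd D)\ =\ X+Y\enspace.
\end{equation}

\begin{lemma}\label{lem:exchange}
Let $\cD$ be an exchange family for $f$, let $X$ minimize $f$, and let
$L\subseteq\bR^U$ be an affine subspace that misses some set of finite value.
Then the minimum of $f$ over the sets outside $L$ is attained by $X$ or by
$X\sd D$ for some $D\in\cD$.
\end{lemma}

\begin{proof}
We may assume $X\in L$. Among the sets that minimize $f$ outside $L$, choose
$Y$ with $|X\sd Y|$ smallest, and take $D$ as in
Definition~\ref{def:exchange}. Both terms on the left of \eqref{eq:exchange}
are at least $f(X)$, so both are at most $f(Y)$. As $Y\sd D$ is closer to $X$
than $Y$ is, it lies in $L$. If $X\sd D$ were in $L$ too, \eqref{eq:sum} would
give $Y\in L$. Hence $X\sd D\notin L$, and $f(X\sd D)\leq f(Y)$.
\qed
\end{proof}

\section{Application to the Four Classes of Games}\label{sec:games}

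We now exhibit exchange families for the games of Theorem~\ref{thm:main}, and
check along the way that their values can be evaluated in polynomial time. By
Proposition~\ref{prop:mps}, part (i) then follows from Theorem~\ref{thm:few},
part (ii) from Theorem~\ref{thm:cycle}, and parts (iii) and (iv) from
Theorem~\ref{thm:matroid}.

\subsection{$b$-Matching Games}

\begin{definition}
Let $G=(P,E)$ be a graph with weights $w\in\bQ^E$ and capacities
$b\in\bZ_{\geq0}^P$. A \emph{$b$-matching} is a set of edges that has degree
at most $b(p)$ at each vertex $p$. In the \emph{$b$-matching game}, the
players are the vertices, and $v(S)$ is the largest weight of a $b$-matching
in $G[S]$.
\end{definition}

Let $b\leq2$. Deleting edges of negative weight does not change $v$, so we
assume $w\geq0$. Fix $y\in\bQ^P$ and write $f(S)\coloneqq y(S)-v(S)$. We
express $f$ by ordinary matchings in a graph $H$ with edge weights $\omega$,
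using the usual gadget in the style of Tutte \cite{tutte}
(Figure~\ref{fig:gadget}):
\begin{itemize}
\item Each player $p$ gets two vertices $p_1,p_2$, joined by a \emph{player
edge} of weight $y_p$.
\item Each edge $e=pq$ of $G$ gets two vertices $e_p,e_q$ and a \emph{gadget},
which consists of the edges $e_pe_q$, $p_ie_p$ for $1\leq i\leq b(p)$, and
$q_je_q$ for $1\leq j\leq b(q)$. All of them have weight $w(e)$.
\end{itemize}
For a set $N$ of edges, let $S(N)\coloneqq\{p\in P: p_1p_2\notin N\}$. Put
$W\coloneqq w(E)+y(P)$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[dot/.style={circle,fill,inner sep=1.7pt}]
\node[dot,label=above:$p_1$] (p1) at (0,0.5) {};
\node[dot,label=below:$p_2$] (p2) at (0,-0.5) {};
\node[dot,label=above:$e_p$] (ep) at (1.8,0) {};
\node[dot,label=above:$e_q$] (eq) at (3.6,0) {};
\node[dot,label=above:$q_1$] (q1) at (5.4,0.5) {};
\node[dot,label=below:$q_2$] (q2) at (5.4,-0.5) {};
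\draw[ultra thick] (p1) -- node[left] {$y_p$} (p2);
\draw[ultra thick] (q1) -- node[right] {$y_q$} (q2);
\draw (p1) -- (ep) -- (eq) -- (q1);
\draw (p2) -- (ep);
\end{tikzpicture}
\caption{The graph $H$ for one edge $e=pq$ with $b(p)=2$ and $b(q)=1$. Thin
edges have weight $w(e)$.}
\label{fig:gadget}
\end{figure}

\begin{lemma}\label{lem:gadget}
For every $S\subseteq P$, the largest weight of a matching $N$ in $H$ with
$S(N)=S$ is $W-f(S)$.
\end{lemma}

\begin{proof}
Such a matching $N$ has at most two edges in each gadget. Let $M$ be the set
of edges $e=pq$ of $G$ in whose gadget it has two. These two have the form
$p_ie_p$ and $q_je_q$, which forces $p,q\in S$. Only $b(p)$ of the vertices
$p_1,p_2$ meet gadgets, so $M$ is a $b$-matching in $G[S]$. As $w\geq0$,
\[
\omega(N)\ \leq\ y(P\setminus S)+w(E)+w(M)\ \leq\ W-f(S)\enspace.
\]
For equality, take an optimum $b$-matching $M$ in $G[S]$. Let $N$ consist of
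the player edges of $P\setminus S$, the edge $e_pe_q$ for each $e=pq\notin M$,
and edges $p_ie_p$ and $q_je_q$ for each $e=pq\in M$, with distinct indices
for distinct edges of $M$ at the same player.
\qed
\end{proof}

A maximum weight matching, or perfect matching, can be found in polynomial
time \cite{edmonds}. By Lemma~\ref{lem:gadget}, we can therefore minimize $f$.
By prescribing the player edges, we can also evaluate $f$ and $v$.

\begin{theorem}\label{thm:few}
For $b$-matching games with $b\leq2$ in which $t$ vertices have $b=2$, \LSA{}
can be solved in time $2^t$ times a polynomial in the input size.
\end{theorem}

\begin{proof}
Let $\cD$ consist of the $O(2^t|P|^2)$ subsets of $P$ that contain at most two
players with $b\leq1$. We claim that $\cD$ is an exchange family for $f$. By
Lemma~\ref{lem:exchange}, it then suffices to compute a minimizer $X$ of $f$
and to return the best coalition $X\sd D\notin L$ with $D\in\cD$. (Note that
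$\emptyset\in\cD$.)

Let $X\neq Y$ be any coalitions, and let $N_X,N_Y$ be optimum matchings for
them in Lemma~\ref{lem:gadget}. The player edges in $N_X\sd N_Y$ are those of
$X\sd Y$. Let $Q$ be a component of $N_X\sd N_Y$ that contains a player edge,
and let $D\subseteq X\sd Y$ be the set of players whose edges lie in $Q$. The
component $Q$ is a path or a cycle. If $p\in D$ and $b(p)\leq1$, then $p_2$
has degree one in $H$ and must be an end of $Q$. Thus $D\in\cD$. The matchings
$N_X\sd Q$ and $N_Y\sd Q$ belong to the coalitions $X\sd D$ and $Y\sd D$, and
their total weight is $\omega(N_X)+\omega(N_Y)$. So Lemma~\ref{lem:gadget}
gives \eqref{eq:exchange}.
\qed
\end{proof}

For large $t$, the best exchange can be found by an algorithm for the
following problem instead of by enumeration.

\begin{problem}[\SNZC]
The input is a graph with integral edge labels $\ell$ and with edge costs $c$
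that are \emph{conservative}, i.e., no cycle has negative cost. The task is to
find a cheapest cycle $C$ with $\ell(C)\neq0$.
\end{problem}

Allowing parallel edges makes no difference here, as edges can be subdivided.

\begin{theorem}\label{thm:cycle}
For $b$-matching games with $b\leq2$, \LSA{} reduces in polynomial time to at
most $|P|$ instances of \SNZC{}.
\end{theorem}

\begin{proof}
Compute a basis of $L^\perp$ consisting of integral vectors. We have
$S\notin L$ if and only if $a(S)\neq0$ for some basis vector $a$. By
Lemma~\ref{lem:gadget}, it thus suffices to find, for each such $a$, a
heaviest matching $N^*$ in $H$ with $a(S(N^*))\neq0$. One exists since
$a\neq0$. The graph $H$ has an even number of vertices. We join every two of
them by a new edge of weight zero, which does not count as a player edge. New
edges affect neither $\omega(\cdot)$ nor $S(\cdot)$, so we may search among
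perfect matchings.

Compute a heaviest perfect matching $N$. We may assume $a(S(N))=0$. Two
distinct perfect matchings can be switched along a cycle of their symmetric
difference. Hence the cycles form an exchange family for the function that
equals $-\omega$ on perfect matchings and $\infty$ on other edge sets.
Moreover, $a(S(\cdot))=0$ is an affine equation. By Lemma~\ref{lem:exchange},
some optimum $N^*$ has the form $N\sd C$ for a cycle $C$.

To find it, we use the costs and labels of \cite{ebert}. Let
$K\coloneqq1+2\sum_e|\omega(e)|$, and set
\[
c(e)\coloneqq\begin{cases}\omega(e)-K&\text{if }e\in N,\\
K-\omega(e)&\text{if }e\notin N,\end{cases}
\qquad
\ell(p_1p_2)\coloneqq\begin{cases}a_p&\text{if }p_1p_2\in N,\\
-a_p&\text{if }p_1p_2\notin N,\end{cases}
\]
with $\ell\coloneqq0$ outside the player edges. Every cycle $C$ satisfies
$\ell(C)=a(S(N\sd C))$ and
\[
c(C)\ =\ K\cdot\big(|N\sd C|-|N|\big)+\omega(N)-\omega(N\sd C)\enspace.
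\]
Every vertex has odd degree in $N\sd C$. So either $N\sd C$ is a perfect
matching and $c(C)=\omega(N)-\omega(N\sd C)\in[0,K/2)$, or $|N\sd C|>|N|$ and
$c(C)>K/2$. Therefore $c$ is conservative, and a shortest non-zero cycle $C$
yields an optimum matching $N\sd C$.
\qed
\end{proof}

\subsection{Arboricity and Network Strength Games}\label{sec:matroid}

\begin{definition}
Let the players be the edges of a graph $G=(V,P)$. The \emph{arboricity game}
is the cost game in which $c(S)$ is the least number of forests that cover
$S$. In the \emph{network strength game}, $v(S)$ is the largest number of
edge-disjoint spanning trees of $G$ contained in $S$.
\end{definition}

We treat the arboricity game as the game with $v\coloneqq-c$. The exchange
family for both games comes from the usual argument for symmetric exchange in
matroids \cite{brualdi}.

\begin{lemma}\label{lem:matroid}
Let $\cF$ be the family of independent sets, or the family of spanning sets,
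of a matroid on $P$, and let $y\in\bR^P$. Put $f(S)\coloneqq y(S)$ for
$S\in\cF$ and $f(S)\coloneqq\infty$ otherwise. Then the sets of size at most
two form an exchange family for $f$.
\end{lemma}

\begin{proof}
By \eqref{eq:sum}, we only need $X\sd D$ and $Y\sd D$ to lie in $\cF$.
Spanning sets are the complements of the independent sets of the dual matroid,
so it suffices to consider independent sets $X\neq Y$. By symmetry, assume
that there is $e\in Y\setminus X$. If $X+e$ is independent, take $D=\{e\}$.
Otherwise, let $C$ be the unique circuit in $X+e$. Since $C-e$ spans $e$ and
$Y-e$ does not, some $g\in C-e$ is not spanned by $Y-e$. Then
$g\in X\setminus Y$, and both $X+e-g$ and $Y-e+g$ are independent. Take
$D=\{e,g\}$.
\qed
\end{proof}

\begin{theorem}\label{thm:matroid}
For arboricity games and for network strength games, \LSA{} can be solved in
polynomial time.
\end{theorem}

\begin{proof}
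For $0\leq k\leq|P|$, the unions of $k$ forests of $G$ are the independent
sets of a matroid $\cM_k$ whose rank function $r_k$ can be evaluated in
polynomial time (matroid union, see \cite[Chapter 42]{schrijver}). Let
$\cF_j\coloneqq\{S\subseteq P:v(S)\geq j\}$.
\begin{itemize}
\item[(a)] In the arboricity game, the possible values are $j=-|P|,\dots,0$,
and $\cF_j$ consists of the independent sets of $\cM_{-j}$.
\item[(b)] In the network strength game, the possible values are
$j=0,\dots,v(P)$, and $v(S)\geq j$ is equivalent to $r_j(S)=j(|V|-1)$. So
$\cF_j$ consists of the spanning sets of $\cM_j$.
\end{itemize}
In particular, $v$ can be evaluated in polynomial time. For each possible
value $j$, the greedy algorithm finds a set $X\in\cF_j$ that minimizes $y$; in
case (b), we maximize $y(P\setminus X)$ in the dual matroid. By
Lemmas~\ref{lem:exchange} and~\ref{lem:matroid}, trying all sets $X\sd D$ with
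$|D|\leq2$ yields a set $S_j$ that minimizes $y$ over $\cF_j\setminus L$,
unless this family is empty. We return the set $S_j$ of smallest excess. It is
optimal, because every $S\notin L$ satisfies
$y(S)-v(S)\geq y(S_j)-v(S_j)$ for $j=v(S)$.
\qed
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion}

In the three unconditional cases of Theorem~\ref{thm:main}, a polynomial list
of candidates, which depends on $y$ but not on $L$, contains a best coalition
outside every subspace $L$. For general $b$-matching games with $b\leq2$, a
single exchange still suffices, but it may involve many players of capacity
two. We do not know how to find it in polynomial time, so part (ii) keeps the
hypothesis on \SNZC{} that it has in \cite{ebert}.

\begin{thebibliography}{99}

\bibitem{baiou}
M. Ba\"iou and F. Barahona. Network strength games: the core and the
nucleolus. \emph{Mathematical Programming} 180 (2020), 117--136.

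\bibitem{brualdi}
R. A. Brualdi. Comments on bases in dependence structures. \emph{Bulletin of
the Australian Mathematical Society} 1 (1969), 161--167.

\bibitem{dress}
A. W. M. Dress and W. Wenzel. Valuated matroids. \emph{Advances in
Mathematics} 93 (1992), 214--250.

\bibitem{ebert}
D. Ebert and A. Ellerbrock. Nucleolus computation by non-zero-constrained
optimization. arXiv:2605.29571 (2026).

\bibitem{edmonds}
J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. \emph{Journal
of Research of the National Bureau of Standards} 69B (1965), 125--130.

\bibitem{elmaalouly}
N. El Maalouly, S. Haslebacher, A. Taubner, and L. Wulf. On finding $\ell$-th
smallest perfect matchings. In \emph{Proceedings of ESA} (2025).

\bibitem{gls}
M. Gr\"otschel, L. Lov\'asz, and A. Schrijver. \emph{Geometric Algorithms and
Combinatorial Optimization}. Springer, 1988.

\bibitem{hoersch}
F. H\"orsch, A. Imolay, R. Mizutani, T. Oki, and T. Schwarcz. Problems on
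group-labeled matroid bases. In \emph{Proceedings of ICALP} (2024), LIPIcs
297, article 86. arXiv:2402.16259.

\bibitem{kpt}
J. K\"onemann, K. Pashkovich, and J. Toth. Computing the nucleolus of weighted
cooperative matching games in polynomial time. \emph{Mathematical Programming}
183 (2020), 555--581.

\bibitem{kt}
J. K\"onemann and J. Toth. A general framework for computing the nucleolus via
dynamic programming. arXiv:2005.10853 (2020).

\bibitem{ktz}
J. K\"onemann, J. Toth, and F. Zhou. On the complexity of nucleolus
computation for bipartite $b$-matching games. arXiv:2105.07161 (2021).

\bibitem{packing}
P. Liu, H. Xiao, X. Chen, and Q. Fang. Matroid packing games: the core and the
nucleolus. arXiv:2609.37278 (2026).

\bibitem{covering}
P. Liu, H. Xiao, and Q. Fang. Prime partitions of matroids and matroid
covering games. arXiv:2611.41094 (2026).

\bibitem{mps}
M. Maschler, B. Peleg, and L. S. Shapley. Geometric properties of the kernel,
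nucleolus, and related solution concepts. \emph{Mathematics of Operations
Research} 4 (1979), 303--338.

\bibitem{schmeidler}
D. Schmeidler. The nucleolus of a characteristic function game. \emph{SIAM
Journal on Applied Mathematics} 17 (1969), 1163--1170.

\bibitem{schrijver}
A. Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}.
Springer, 2003.

\bibitem{tutte}
W. T. Tutte. A short proof of the factor theorem for finite graphs.
\emph{Canadian Journal of Mathematics} 6 (1954), 347--352.

\bibitem{xiao}
H. Xiao and Q. Fang. Arboricity games: the core and the nucleolus.
\emph{Mathematical Programming} 198 (2023), 1--25.

\end{thebibliography}

\end{document}
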